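# Nonlinear Cut Conditions for Potential-Based Network Design: Hardness of Separation and the Price of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known cutting planes for potential-based network design, with and without compressors, come from linearizing a nonlinear condition on nested cuts with disjoint cutsets. We ask how much this step loses and whether the nonlinear condition can be separated directly. Throughout, the terminal sets and the integer degree $r$ of the flow law are fixed.

On $n$ nodes, the step that replaces the cut conductances by their average loses a worst-case factor of exactly $(r/(r+1))^r\ln n+O(1)$. This gives an $O(\log n)$-approximation of the most violated nonlinear condition. We show that this is essentially optimal: even on passive networks of parallel paths, every constant factor is NP-hard, and a factor $(\log n)^{1-\varepsilon}$ is impossible in polynomial time unless NP has quasi-polynomial algorithms. The same approximability bounds hold for the best Nash-Williams bound on the effective resistance of a general graph.

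If the cutsets may overlap, however, a valid condition within a factor $1-\varepsilon$ of the best nonlinear one can be found by polynomially many minimum cut computations, also in the presence of compressors.

## 1 Introduction

Kroner and Joormann [16], extending work of Börner et al. [4], derive cutting planes for the design of potential-based networks with compressors. They consider nested cuts $S_1\subseteq\dots\subseteq S_k$ with disjoint cutsets between two terminal sets. Let $\Phi_i$ be the conductance installed on the $i$-th cutset. If $F$ units of flow have to cross all cuts, then

$$F^r\sum_{i=1}^k \Phi_i^{-r}\le \Pi+H. \tag{1}$$

Here $\Pi$ is the admissible potential range, $H$ is the compressor boost installed between the outer cuts, and $r$ is the degree of the flow law, with $r=2$ in [16]. For $r=1$ and $H=0$, this is the Nash-Williams inequality for electrical networks [19].

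Neither paper separates the *nonlinear condition* (1). Both replace each $\Phi_i$ by the average conductance and derive their inequalities from the weaker *averaged condition*

$$F^r\,\frac{k^{r+1}}{(\Phi_1+\dots+\Phi_k)^r}\le \Pi+H. \tag{2}$$

This raises the question of how much is lost, and whether a better separation algorithm could avoid the loss. We measure the strength of a condition by the ratio of its two sides. For fixed terminal sets and a fixed positive integer $r$, our contribution is threefold:

1. On $n$ nodes, the best condition (1) exceeds the best condition (2) by a factor of at most $c_{n-1}=(r/(r+1))^r\ln n+O(1)$, and this factor is attained. It follows that the best condition (1) can be approximated within $O(\log n)$.
2. Our main result is that no polynomial algorithm does essentially better. Every constant factor is NP-hard, and $(\log n)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial algorithms. This holds already for parallel paths without compressors. On general graphs it also holds for the classical Nash-Williams bound, whose cutsets need not be nested.
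3. The obstacle disappears if the cutsets may overlap. For every $\varepsilon>0$, we find a valid condition that is within a factor $1-\varepsilon$ of the best condition (1), in time polynomial in the input size and $1/\varepsilon$. If it is violated, it yields a violated linear inequality.

The hardness concerns the choice of the cuts, not the physical quantity they bound. On our parallel-path instances the effective resistance itself has a closed form.

Section 2 reviews earlier work, and Section 3 fixes the model and the algorithmic tools. Sections 4, 5 and 6 prove the three results in the order given.

## 2 Related Work

The Nash-Williams inequality is a standard tool for bounding effective resistances [17, 19]. It is not tight in general, whereas variants that share the resistance of an edge among several cutsets are tight. See Duffin [8] on extremal length and Amir et al. [2] for a recent formulation. Section 6 is a discretized version of this idea that accounts for compressors. We are not aware of earlier results on the complexity of choosing the best disjoint cutsets.

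Disjoint cuts of minimum *total* weight can be found in polynomial time [20]. Börner et al. [4] use this to separate (2) in passive networks. Kroner and Joormann [16] treat compressors through level functions and a layered graph in the style of [1, 12].

Our lower bound passes through common subsequences of many words. Maier [18] encoded the edges of a graph by words, and Jiang and Li [13] proved inapproximability over large alphabets. Bhangale et al. [3] replaced letters by dissimilar blocks and discarded sparsely used intervals. They obtained hardness over alphabets of size $n^{o(1)}$ under the Exponential Time Hypothesis. We use all of these ideas. Our blocks combine oscillations at different scales with concatenation, following Bukh and Ma [6] and Bukh et al. [5]. The statements of these papers do not suffice here. We need a bound for fractional alignments, a gap almost linear in the alphabet size $L$, and networks of size $\exp(L^{1+\varepsilon})$. We therefore prove everything we need about words.

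## 3 Preliminaries

Let $G=(V,A)$ have $n$ nodes, pipes $A^p$ and compressor arcs $A^c$. Fix a positive integer $r$ and put $p=1+1/r$. Arc $a$ has resistance $\beta_a>0$ and conductance $\mu_a=\beta_a^{-1/r}$. A *traversal* $(a,u,v)$ is an arc together with a direction from $u$ to $v$. Pipes have both traversals, and compressors only the prescribed one. The network is *passive* if $A^c=\emptyset$.

We use the model of [16], with general degree $r$. A feasible solution consists of a design $z\in\{0,1\}^A$, a flow $f$ meeting the node balances, potentials $\pi$ in an interval of length $\Pi>0$, and boosts $\alpha$. Only built arcs carry flow, and compressors only in their own direction. Every built arc $a=(u,v)$ satisfies

$$\pi_u-\pi_v+\alpha_a=\beta_a\operatorname{sign}(f_a)|f_a|^r,$$

where $\alpha_a=0$ on pipes and $0\le\alpha_a\le\gamma_az_a$ on compressors.

Fix disjoint terminal sets $X,Y\subseteq V$ and a value $F>0$. We assume that every feasible flow *dominates an $X$-to-$Y$ flow of value $F$*. That is, there are simple $X$-to-$Y$ paths $P$ following the direction of $f$, with weights $\varphi_P\ge0$, such that $\sum_P\varphi_P=F$ and $\sum_{P\ni a}\varphi_P\le|f_a|$ for all $a$.

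Let $z\in[0,1]^A$ be the point to be separated and put $w_a=\mu_az_a$. In algorithmic statements, $\mu,\gamma,z,\Pi$ and $F$ are rational. We assume that arcs with $w_a>0$ contain an $X$-to-$Y$ path of traversals, since otherwise a graph search finds a cut of conductance zero.

The *cutset* of $S\subseteq V$ consists of the arcs with a traversal leaving $S$. Its conductance $\Phi(S)$ is the sum of their weights $w_a$.

**Definition 3.1 (Cut sequence).** A *cut sequence* $\mathcal S$ consists of sets $X\subseteq S_1\subseteq\dots\subseteq S_k\subseteq V\setminus Y$ with pairwise disjoint cutsets. Let $C(\mathcal S)$ contain the compressors whose ends are neither both in $S_1$ nor both outside $S_k$. With $\Phi_i=\Phi(S_i)$ and $\Pi_{\mathcal S}=\Pi+\sum_{a\in C(\mathcal S)}\gamma_az_a$, define

$$\mathrm{NL}(\mathcal S)=\frac{\sum_i\Phi_i^{-r}}{\Pi_{\mathcal S}},\qquad \mathrm{AV}(\mathcal S)=\frac{k^{r+1}}{(\sum_i\Phi_i)^r\,\Pi_{\mathcal S}}.$$

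Their maxima over all cut sequences are $\mathrm{NL}^*$ and $\mathrm{AV}^*$.

Conditions (1) and (2) read $F^r\mathrm{NL}(\mathcal S)\le1$ and $F^r\mathrm{AV}(\mathcal S)\le1$. Every cutset meets every $X$-to-$Y$ path, so $k\le n-1$.

For passive networks we also consider the *best Nash-Williams bound* $\mathrm{NW}^*$. It is the maximum of $\sum_i w(C_i)^{-r}$ over all families of pairwise disjoint pipe sets $C_i$ that each meet every $X$-to-$Y$ path.

**Definition 3.2 (Level function).** A *$K$-level function* is a map $\ell:V\to\{0,\dots,K\}$ with $\ell=0$ on $X$ and $\ell=K$ on $Y$. It is *disjoint* if $\ell_v\le\ell_u+1$ for every traversal $(a,u,v)$. Let $C(\ell)$ contain the compressors whose ends are neither both at level $0$ nor both at level $K$.

The sets $S_i=\{v:\ell_v<i\}$ give a bijection between disjoint $k$-level functions and cut sequences of length $k$, and $C(\ell)=C(\mathcal S)$ [16, Proposition 5.3].

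We need two algorithmic tools. The first combines the constructions of [12] and [16]. We write $x_+=\max\{x,0\}$.

**Lemma 3.3.** *For nonnegative rational numbers $g_0,\dots,g_{K-1}$ and $\theta_a$, the function*

$$\sum_{(a,u,v)}w_a\sum_{j=0}^{K-1}g_j(\ell_v-\ell_u-j)_+ +\sum_{a\in C(\ell)}\theta_a$$

*can be minimized over all $K$-level functions, or over all disjoint ones, by one minimum cut computation in a graph with $Kn+2$ nodes.*

*Proof.* Take a source, a sink, and nodes $(v,h)$ for $v\in V$ and $1\le h\le K$. The node $(v,h)$ is to lie on the source side exactly if $\ell_v<h$. Add arcs of infinite capacity from $(v,h)$ to $(v,h+1)$, from the source to all copies of $X$, and from all copies of $Y$ to the sink. The finite cuts then correspond to the level functions.

For every traversal $(a,u,v)$ and all admissible $j,h$, add an arc from $(u,h)$ to $(v,h+j)$ of capacity $w_ag_j$. It is cut exactly if $\ell_u<h\le\ell_v-j$, which happens for $(\ell_v-\ell_u-j)_+$ values of $h$. Giving the arcs with $j=1$ infinite capacity enforces disjointness.

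For a compressor $a=(u,v)$, add four arcs of capacity $\theta_a$. The arcs from the source to $(u,1)$ and from $(u,1)$ to $(v,1)$ contribute $\theta_a$ in total, unless $\ell_u=\ell_v=0$. The arcs from $(u,K)$ to $(v,K)$ and from $(v,K)$ to the sink contribute $\theta_a$ in total, unless $\ell_u=\ell_v=K$. Together they contribute $\theta_a+\theta_a\mathbb 1\{a\in C(\ell)\}$. □

The second tool is a standard parametric argument for minimizing a product, compare [10].

**Lemma 3.4.** *Let $E$ and $Q$ be functions on a finite set with given positive rational lower and upper bounds, and let $0<\delta<1$. Then $E^rQ$ can be minimized within a factor $(1+\delta)^{r+1}$ by minimizing $E+\theta Q$ for a number of values $\theta$ that is polynomial in $1/\delta$ and the encoding length of the bounds.*

*Proof.* Let $E^*,Q^*$ be the values at an optimum and put $\theta^*=E^*/(rQ^*)$. A geometric grid of the stated size contains some $\theta\in[\theta^*,(1+\delta)\theta^*]$. A minimizer for this $\theta$ satisfies

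$$E+\theta^*Q\le E+\theta Q\le E^*+\theta Q^*\le(1+\delta)(E^*+\theta^*Q^*).$$

Hence $rE/E^*+Q/Q^*\le(1+\delta)(r+1)$. The inequality of arithmetic and geometric means gives the claim. □

## 4 The Price of Linearization

Averaging is wasteful when a few cuts of large conductance dominate the sum. Such cuts can be omitted from the sequence, so only conductances spread over many scales cause a real loss. Put

$$d_i=i^p-(i-1)^p,\qquad c_k=\sum_{i=1}^kd_i^{-r}.$$

Since $p(i-1)^{1/r}\le d_i\le p\,i^{1/r}$, we have $c_k=p^{-r}\ln k+O(1)$. For gas networks this is $\frac49\ln k+O(1)$. The following is a majorization argument in the sense of [11].

**Lemma 4.1.** *If $0<\Phi_1\le\dots\le\Phi_k$, then*

$$\sum_{i=1}^k\Phi_i^{-r}\le c_k\max_{1\le j\le k}\frac{j^{r+1}}{(\Phi_1+\dots+\Phi_j)^r}.$$

*Proof.* Scale the numbers so that the maximum is $1$. Then $\Phi_1+\dots+\Phi_j\ge j^p$, so all partial sums of $\Phi_i-d_i$ are nonnegative. By convexity,

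$$d_i^{-r}\ge\Phi_i^{-r}+r\Phi_i^{-r-1}(\Phi_i-d_i).$$

The coefficients $r\Phi_i^{-r-1}$ are positive and nonincreasing. Summation by parts shows that the last terms have a nonnegative sum. □

**Proposition 4.2.**

1. *We have $\mathrm{AV}^*\le\mathrm{NL}^*\le c_{n-1}\mathrm{AV}^*$. The second inequality is tight for a path with conductances $d_1,\dots,d_{n-1}$.*
2. *In passive networks with $\Pi=1$, we have $\mathrm{NL}^*\le\mathrm{NW}^*\le c_{n-1}\mathrm{AV}^*$.*

*Proof.* 1.: Jensen's inequality gives $\mathrm{AV}(\mathcal S)\le\mathrm{NL}(\mathcal S)$. The $j$ cuts of smallest conductance in $\mathcal S$ form a cut sequence $\mathcal S'$ with $C(\mathcal S')\subseteq C(\mathcal S)$. So Lemma 4.1 gives the upper bound. On the path, any $j$ disjoint cutsets have total conductance at least $d_1+\dots+d_j=j^p$. Therefore $\mathrm{AV}^*=1/\Pi$, while $\mathrm{NL}^*=c_{n-1}/\Pi$.

2.: The first inequality is immediate. For the second, let $U$ be the union of any $j$ of the sets $C_i$. Let $\ell_v$ be the least number of pipes of $U$ on a path from $X$ to $v$, truncated at $j$. This is a disjoint $j$-level function, and only pipes of $U$ join different levels. So there is a cut sequence of length $j$ with total conductance at most $w(U)$, and Lemma 4.1 applies again. □

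**Corollary 4.3.** *For every $\varepsilon>0$, a cut sequence with $\mathrm{NL}(\mathcal S)\ge\mathrm{NL}^*/((1+\varepsilon)c_{n-1})$ can be computed in time polynomial in the input size and $1/\varepsilon$. In passive networks, the same factor can be achieved for $\mathrm{NW}^*$.*

*Proof.* For each $k<n$, apply Lemma 3.4 with $E=\sum_i\Phi_i$ and $Q=\Pi_{\mathcal S}$. The subproblems are solved by Lemma 3.3 with $g_0=1$, all other $g_j=0$, and $\theta_a=\theta\gamma_az_a$. This approximates $\mathrm{AV}^*$ within $1+\varepsilon$. Now use Proposition 4.2 and $\mathrm{NL}(\mathcal S)\ge\mathrm{AV}(\mathcal S)$. □

## 5 Hardness of Separation

Consider parallel paths from $s$ to $t$. A cut sequence selects $k$ pipes on each path, in order. A cut contributes much to (1) only if all of its pipes have small conductance. If conductances come in $L$ widely separated scales, a good sequence therefore has to select the same succession of scales on every path. Reading scales as letters, it is a common subsequence of many words, while averaging in effect uses only one letter.

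We first construct words for which it is hard to do much better than that. We then translate them into networks, and finally remove the requirement that the cuts be nested.

### 5.1 Alignments and dissimilar blocks

Words are over the alphabet $\{0,\dots,L-1\}$. A *chain* is a set of tuples that is totally ordered componentwise. Logarithms are binary.

**Definition 5.1 (Alignment).** A *column* of words $W_1,\dots,W_m$ is a tuple of positions, one in each word, that all carry the same letter. An *alignment* is a chain of columns with positive weights such that each position of each word receives total weight at most $1$. The maximum total weight of an alignment is $\operatorname{val}(W_1,\dots,W_m)$.

A common subsequence gives an alignment with unit weights. Restricting an alignment to two of the words gives an alignment of the same total weight.

**Observation 5.2.** *Let two words be cut into consecutive pieces. Suppose that a set of columns of an alignment meets $a$ pieces of the first word and $b$ pieces of the second. Then the pairs of pieces joined by these columns form a chain, so there are at most $a+b-1$ of them. The columns joining pieces $P$ and $P'$ have total weight at most $\operatorname{val}(P,P')$.*

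For the rest of this subsection, let $L\ge64$ be a power of $4$ and let $N\ge2$. Put

$$\nu=\lceil\log N\rceil,\qquad\lambda=L^2\nu,\qquad\tau=8\lambda/\sqrt L\le\lambda.$$

A word of length $\lambda$ is *balanced* if every letter occurs $\lambda/L$ times. Two such words $x,y$ *conflict* if there is a chain of $\tau$ pairs $(i,j)$ with $x_i=y_j$. Every word conflicts with itself.

**Lemma 5.3.** *One can compute $N$ balanced words of length $\lambda$, no two of which conflict, in time $L^{O(\lambda)}$.*

*Proof.* Let $x,y$ be independent uniformly random words of length $\lambda$. In a fixed chain of $\tau$ pairs, each pair has a new first or a new second coordinate. So all $\tau$ equalities hold with probability $L^{-\tau}$. A chain is determined by its two multisets of coordinates. Hence the probability of a conflict is at most

$$\binom{\lambda+\tau-1}{\tau}^2L^{-\tau}\le\Big(\frac{2e\lambda}{\tau}\Big)^{2\tau}L^{-\tau}=\Big(\frac{e^2}{16}\Big)^{\tau}\le2^{-\tau}.$$

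There are at most $(\lambda+1)^L$ vectors of letter frequencies, and the balanced one is the most likely. Moreover, $\log(\lambda+1)\le\nu+2\log L\le3\sqrt L\,\nu$. So two random *balanced* words conflict with probability at most

$$(\lambda+1)^{2L}2^{-\tau}\le2^{-2L^{3/2}\nu}\le\frac1{4N}.$$

Consequently, at least half of the balanced words conflict with at most a fraction $1/(2N)$ of all balanced words. Repeatedly choose one of these and discard all words conflicting with it. This yields at least $N$ words. Conflicts can be tested by dynamic programming. □

These words are dissimilar only up to a fraction of order $L^{-1/2}$. To reach order $1/L$, we use each word twice: once to choose a succession of oscillation scales, and once as the pattern that oscillates.

**Lemma 5.4.** *One can compute words $B_1,\dots,B_N$ of length $\Lambda=\lambda^{L+1}$, each containing every letter, in time $N^{O(L^2\log L)}$, such that*

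$$\operatorname{val}(B_i,B_j)\le132\,\Lambda/L\qquad\text{for all }i\ne j.$$

*Proof.* Let $x$ be a word from Lemma 5.3 and $q\in\{0,\dots,L-1\}$. Obtain $x^{(q)}$ by repeating every letter of $x$ exactly $\lambda^q$ times. Let $P(x,q)$ be the concatenation of $\lambda^{L-1-q}$ copies of $x^{(q)}$, which we call its *periods*. It has length $\lambda^L$. The block belonging to $x$ is

$$B(x)=P(x,x_1)P(x,x_2)\cdots P(x,x_\lambda).$$

Let $x\ne y$ be two of the words. We apply Observation 5.2 repeatedly.

*Different scales.* Let $q<q'$. Cut $P(x,q)$ into its periods and $P(y,q')$ into $\lambda^{L-q'}\le\lambda^{L-1-q}$ constant pieces. Every letter occurs $\lambda^{q+1}/L$ times in a period, which bounds the weight on each pair of pieces. Hence

$$\operatorname{val}(P(x,q),P(y,q'))\le2\lambda^{L-1-q}\cdot\lambda^{q+1}/L=2\lambda^L/L.$$

The case $q>q'$ is symmetric.

*Equal scales.* Cut $x^{(q)}$ and $y^{(q)}$ into $\lambda$ constant pieces each. The joined pairs form a chain with equal letters, so there are fewer than $\tau$ of them. Thus $\operatorname{val}(x^{(q)},y^{(q)})\le\tau\lambda^q$. Cutting into periods now gives

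$$\operatorname{val}(P(x,q),P(y,q))\le2\lambda^{L-1-q}\cdot\tau\lambda^q=2\tau\lambda^{L-1}.$$

*Whole blocks.* Cut $B(x)$ and $B(y)$ into their $\lambda$ factors. At most $2\lambda$ pairs $(i,j)$ are joined, and fewer than $\tau$ of them have $x_i=y_j$. Therefore

$$\operatorname{val}(B(x),B(y))\le2\lambda\cdot\frac{2\lambda^L}{L}+\tau\cdot2\tau\lambda^{L-1}=\frac{4+128}{L}\,\Lambda .$$

The running time follows from $\lambda=L^2\nu$ and $\Lambda\le2^{O(\lambda)}$. □

### 5.2 Encoding independent sets

Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with independence number $\operatorname{ind}(\Gamma)$. Put $W=B_1\cdots B_N$. For an edge $e=uv$ with $u<v$, put $W_e=W_e'W_e''$, where

$$W_e'=B_1\cdots B_{u-1}B_{u+1}\cdots B_v,\qquad W_e''=B_u\cdots B_{v-1}B_{v+1}\cdots B_N.$$

The only copy of $B_u$ in $W_e$ comes after the only copy of $B_v$. Let $\mathcal W$ consist of $W$ and all $W_e$. It has $m\le N^2$ words, each of length at most $2N\Lambda$.

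**Proposition 5.5.** *The words $\mathcal W$ have a common subsequence of length $\Lambda\operatorname{ind}(\Gamma)$, and*

$$\operatorname{val}(\mathcal W)\le\Lambda\operatorname{ind}(\Gamma)+1584\,N\Lambda/L.$$

*Proof.* Concatenate, in order, the blocks of an independent set $I$, and consider an edge $uv$. If $u\notin I$, take the blocks of index at most $v$ from $W_e'$ and the others from $W_e''$. If $v\notin I$, take the blocks of index below $u$ from $W_e'$ and the others from $W_e''$. This proves the first claim.

Now fix an alignment. The *origin* of a column is the index of the block containing its position in $W$. Call a nonempty interval $J\subseteq\{1,\dots,N\}$ *light* if the columns with origin in $J$ have total weight at most $792\,|J|\Lambda/L$. We claim that every edge $e=uv$ has an end in a light interval.

The *target* of a column is the copy of a block containing its position in $W_e$. Call $i$ *left-anchored* if some column with origin $i$ has a copy of $B_i$ in $W'_e$ as its target. Define *right-anchored* in the same way with $W''_e$. We also regard $0$ as left-anchored and $N+1$ as right-anchored.

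Let $a$ be the largest left-anchored index and $b$ the smallest right-anchored index. Since the columns form a chain, $a\le b$. Also $a\ne u$ and $b\ne v$. So one of the following cases applies.

- **$a<u$ and $b>v$.** Let $J=\{a+1,\dots,b-1\}$, which contains $u$ and $v$. A column with origin in $J$ has its target either in $W_e'$ with index in $[a,v]$, or in $W_e''$ with index in $[u,b]$.
- **$a>u$.** Then $b>u$, so $u$ is not anchored. Let $a'<u<b'$ be the nearest anchored indices, and let $J=\{a'+1,\dots,b'-1\}$. Since $b'\le a\le b$, both $a'$ and $b'$ are left-anchored. So every column with origin in $J$ has its target in $W_e'$ with index in $[a',b']$.
- **$b<v$.** This is symmetric to the previous case and gives an interval $J$ containing $v$.

In each case, $J$ contains an end of $e$ and no anchored index. The columns with origin in $J$ have at most $2(|J|+2)$ different targets. By Observation 5.2, they join at most $3|J|+3\le6|J|$ pairs of blocks. No index of $J$ is anchored, so each pair consists of two different blocks and carries weight at most $132\Lambda/L$. Hence $J$ is light, as claimed.

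Cover the union of all light intervals by a minimal subfamily of them. Every index lies in at most two members of this subfamily. So the columns with origin in the union have total weight at most $1584N\Lambda/L$. By the claim, the remaining indices form an independent set, and each of them is the origin of weight at most $\Lambda$. □

### 5.3 From words to networks

Let $\mathcal W$ be a family of $m$ words of total length $\sigma$, and let $D\ge2$ be an integer. The passive network $G(\mathcal W,D)$ consists of $m$ internally disjoint $s$-$t$ paths, one for each word. A position with letter $j$ is replaced by $D^{rj}$ consecutive pipes of conductance $D^j$. All pipes are built, $X=\{s\}$, $Y=\{t\}$, and $\Pi=1$.

**Proposition 5.6.** *If $\mathcal W$ has a common subsequence of length $\kappa$, then $G(\mathcal W,D)$ satisfies*

$$\kappa\le m^r\,\mathrm{NL}^*\le\operatorname{val}(\mathcal W)+m^r\sigma D^{-r}.$$

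*Proof.* A letter $j$ of the common subsequence gives $D^{rj}$ consecutive cuts of conductance $mD^j$. They contribute $m^{-r}$ in total. Together, these cuts form a cut sequence, which proves the lower bound.

For the upper bound, let $S_1,\dots,S_k$ be a cut sequence. For each $i$, select on every path the first pipe leaving $S_i$. The sets are nested and their cutsets are disjoint, so on each path the selected pipe moves strictly forward as $i$ grows. Moreover, $\Phi_i$ is at least the total conductance of the $m$ pipes selected for $i$.

Suppose that these $m$ pipes all belong to the same letter $j$. Then $\Phi_i^{-r}\le m^{-r}D^{-rj}$. Add the weight $D^{-rj}$ to the column formed by their positions. A position with letter $j$ has $D^{rj}$ pipes, each selected at most once, so the result is an alignment. These indices $i$ therefore contribute at most $m^{-r}\operatorname{val}(\mathcal W)$.

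For any other $i$, let $j$ be the smallest letter among the selected pipes. Then $\Phi_i^{-r}\le D^{-r(j+1)}$, and we charge this amount to a selected pipe with letter $j$. Each position is charged at most $D^{rj}D^{-r(j+1)}=D^{-r}$ in total. These indices contribute at most $\sigma D^{-r}$. □

### 5.4 Cutsets that need not be nested

On parallel paths, arbitrary disjoint cutsets could ignore the order of the pipes. We prevent this by filling all cycles with triangles of negligible conductance. Disjoint cuts then cannot cross, for the same reason as Dunwoody's tracks [9].

**Lemma 5.7.** *Let $G$ be a simple connected passive network with $n$ nodes, terminals $s,t$, weights $w_a\ge1$, and $\Pi=1$. One can construct in polynomial time a passive network $\hat G$ with $n(n+1)$ nodes such that*

$$2^{-r}\,\mathrm{NL}^*(G)\le\mathrm{NW}^*(\hat G)\le\mathrm{NL}^*(G).$$

*Proof.* The nodes of $\hat G$ are the pairs $(v,i)$ with $0\le i\le n$. Layer $0$ is $G$, with its terminals and weights. For every $i<n$, add

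- a vertical pipe $(v,i)(v,i+1)$ for each node $v$, and
- a diagonal pipe $(u,i)(v,i+1)$ and a horizontal pipe $(u,i+1)(v,i+1)$ for each pipe $(u,v)$ of $G$.

Finally, complete layer $n$ to a clique. Each of the $M$ new pipes has weight $1/M$.

*Lower bound.* Let $\ell$ be the level function of a cut sequence in $G$. Extend it by $\ell_{(v,i)}=\min\{\ell_v,n-i\}$. Adjacent nodes differ by at most $1$, so this gives a cut sequence in $\hat G$. Its conductances are at most $\Phi_i+1\le2\Phi_i$.

*Upper bound.* First we show that every even subgraph of $\hat G$ is a sum of triangles modulo $2$. Going up through the layers, add triangles $\{(u,i),(v,i),(v,i+1)\}$ to remove the horizontal pipes of layer $i$. Then add triangles $\{(u,i),(u,i+1),(v,i+1)\}$ to remove the diagonal pipes above it. What remains is an even subgraph of the top clique with pendant vertical paths attached. It contains no vertical pipe, and so it is a sum of triangles of the clique.

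Now take an optimal family for $\mathrm{NW}^*(\hat G)$ whose members are inclusion-minimal. Each member is the cutset of a set $S\ni s$ such that $S$ and its complement are connected. We claim that any two such sets $S,T$ are nested. Suppose instead that $u\in S\setminus T$ and $v\in T\setminus S$.

Let $Z$ be the set of pipes in the cutset of $T$ that have both ends in $S$. A triangle meets each cutset in zero or two pipes. The two cutsets are disjoint, so it meets at most one of them. A triangle containing a pipe of $Z$ therefore lies in $S$ and contains exactly two pipes of $Z$. It follows that every closed walk uses $Z$ an even number of times.

Walk from $s$ to $u$ inside $S$, then to $t$ outside $T$, then to $v$ outside $S$, and back to $s$ inside $T$. The first part uses $Z$ an odd number of times, and the other three parts avoid $Z$. This is a contradiction.

Hence the sets are nested. Their restrictions to layer $0$ form a cut sequence of $G$ whose conductances are no larger. □

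### 5.5 The lower bound

We use the following consequence of the 2-to-2 Games Theorem [7, 14, 15]. For every $\delta>0$, it is NP-hard to distinguish graphs on $N_0$ vertices with independence number at least $N_0/4$ from those with independence number at most $\delta N_0$. The published statement has any constant below $1-1/\sqrt2$ in place of $1/4$.

**Theorem 5.8 (Hardness of the nonlinear condition).** *Fix a positive integer $r$. Consider passive networks consisting of internally disjoint $s$-$t$ paths, with all pipes built and integer conductances between $1$ and $n$.*

1. *Approximating $\mathrm{NL}^*$ within any constant factor is NP-hard.*
2. *For every $\varepsilon>0$, no polynomial algorithm approximates $\mathrm{NL}^*$ within a factor $(\log n)^{1-\varepsilon}$, unless every problem in NP can be solved in deterministic quasi-polynomial time.*

*Both statements also hold for $\mathrm{NW}^*$ on general passive networks with polynomially bounded integer conductances.*

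*Proof.* Fix an integer $h\ge4$, and let $\Gamma_0$ be an instance of the above problem with $\delta=4^{-h}$. For an integer $g\ge1$, let $\Gamma$ be the graph on $g$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. It has $N=N_0^g$ vertices. The projections of an independent set are independent, and products of independent sets are independent, so $\operatorname{ind}(\Gamma)=\operatorname{ind}(\Gamma_0)^g$. With $L=4^{gh}$, we thus have either

$$\operatorname{ind}(\Gamma)\ge NL^{-1/h}\qquad\text{or}\qquad\operatorname{ind}(\Gamma)\le N/L.$$

Construct $\mathcal W$ as in Section 5.2, and then $G(\mathcal W,D)$ with $D=2m^2L$. Since $\sigma\le2mN\Lambda$, we have $m^r\sigma D^{-r}\le N\Lambda/L$. By Propositions 5.5 and 5.6, the two cases give

$$m^r\,\mathrm{NL}^*\ge N\Lambda L^{-1/h}\qquad\text{and}\qquad m^r\,\mathrm{NL}^*\le1586\,N\Lambda/L, \tag{3}$$

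respectively. The gap is $L^{1-1/h}/1586$.

Every letter occurs in $W$, so the largest conductance $D^{L-1}$ is at most $n$. Moreover, $n\le2+\sigma D^{r(L-1)}$. With $\Lambda=(L^2\nu)^{L+1}$, this gives

$$\log n=O\big(L(\log N+\log L)\big). \tag{4}$$

The construction takes time $N^{O(L^2\log L)}$.

1.: Take $g=1$. Then $L$ is constant and the reduction is polynomial. The gap exceeds any given constant if $h$ is large.

2.: Choose $h\ge3/\varepsilon$ and $g=\lceil\frac12\log\log N_0\rceil$. Then $\log N_0\le L^{1/h}\le4\log N_0$. So $L$ and $\log N$ are polylogarithmic in $N_0$, and the reduction is quasi-polynomial. Also $\log N=g\log N_0\le L^{1/h}\log L$, and (4) yields

$$\log n=O(L^{1+1/h}\log L).$$

Since $(1+1/h)(1-3/h)<1-1/h$, the gap exceeds $(\log n)^{1-3/h}$ for large $N_0$. An approximation algorithm as in the statement would therefore decide the original problem in quasi-polynomial time.

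For $\mathrm{NW}^*$, apply Lemma 5.7 and multiply all conductances by $M$. This changes the gap and $\log n$ only by constant factors, which the above estimates absorb. □

**Corollary 5.9.** *For every constant $\rho>1$, it is NP-hard to distinguish designs that satisfy all conditions (1) from designs that violate one of them by a factor of at least $\rho$. This holds for one source, one sink and no compressors.*

*Proof.* In the first part of the proof above, take $F=1$ and replace $\Pi=1$ by $\Pi=1586\,N\Lambda/(Lm^r)$. Then apply (3). □

## 6 Overlapping Cuts

Condition (1) gives each cut its own share of the potential budget. All arcs of a cutset must use that same share, and choosing the succession of shares is what makes the problem hard. We now let every arc choose its own share, by dropping disjointness from the level functions.

For an arbitrary $K$-level function $\ell$, define

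$$E(\ell)=\sum_{(a,u,v)}w_a(\ell_v-\ell_u)_+^p,\qquad \Pi_\ell=\Pi+\sum_{a\in C(\ell)}\gamma_az_a,\qquad \mathrm{OV}(\ell)=\frac{K^{r+1}}{E(\ell)^r\,\Pi_\ell}.$$

If $\ell$ is disjoint, this is the value $\mathrm{AV}$ of its cut sequence. The validity proof follows the path argument of [16].

**Proposition 6.1.** *Every feasible design satisfies $E(\ell)\ge K^pF\,\Pi_\ell^{-1/r}$, that is, $F^r\mathrm{OV}(\ell)\le1$.*

*Proof.* Let $P$ be a path of the dominated flow. Let $P'$ be its subpath that ends at the first node of level $K$ and starts at the last node of level $0$ before it. All compressors on $P'$ belong to $C(\ell)$. Summing the flow law along $P'$ shows that the losses $\eta_a=\beta_a|f_a|^r>0$ satisfy $\sum_{a\in P'}\eta_a\le\Pi_\ell$.

Let $j_a$ be the positive part of the level increase on $a$ in the direction of its flow. By Hölder's inequality,

$$K\le\sum_{a\in P'}j_a\le\Big(\sum_{a\in P'}j_a^p\,\eta_a^{-1/r}\Big)^{1/p}\Big(\sum_{a\in P'}\eta_a\Big)^{1/(r+1)}.$$

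These arcs are built, so $\eta_a^{-1/r}=w_a/|f_a|$. Hence

$$\sum_{a\in P'}\frac{w_aj_a^p}{|f_a|}\ge K^p\,\Pi_\ell^{-1/r}.$$

Multiply by $\varphi_P$, sum over all paths, and use $\sum_{P\ni a}\varphi_P\le|f_a|$. □

Both $E(\ell)$ and $\Pi_\ell$ are affine in $z$, and $x\mapsto x^{-1/r}$ is convex. Taking the tangent at any $\bar\Pi>0$ therefore gives the valid linear inequality

$$E(\ell)\ge K^pF\,\bar\Pi^{-1/r}\Big(1-\frac{\Pi_\ell-\bar\Pi}{r\bar\Pi}\Big). \tag{5}$$

If $\bar\Pi$ is the value of $\Pi_\ell$ at the point to be separated, then this point violates (5) exactly if $F^r\mathrm{OV}(\ell)>1$.

Every nonlinear condition can be imitated by repeating each cut in proportion to its share of the budget.

**Lemma 6.2.** *Let $\mathcal S$ be a cut sequence of length $k$, and let $K_0>k$ be an integer. There is a $K$-level function $\ell$ with $1\le K\le K_0$ and*

$$\mathrm{OV}(\ell)\ge(1-k/K_0)^{r+1}\,\mathrm{NL}(\mathcal S).$$

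*Proof.* Put

$$\Psi=\sum_i\Phi_i^{-r},\qquad n_i=\lfloor K_0\Phi_i^{-r}/\Psi\rfloor,\qquad K=\sum_in_i,\qquad\ell_v=\sum_{i:\,v\notin S_i}n_i.$$

Then $K_0-k\le K\le K_0$ and $C(\ell)\subseteq C(\mathcal S)$. The sets are nested and their cutsets are disjoint. So a traversal leaving $S_i$ raises the level by exactly $n_i$, and a traversal leaving no $S_i$ does not raise it. Using $rp=r+1$, we obtain

$$E(\ell)=\sum_in_i^p\Phi_i\le K_0^p\,\Psi^{-p}\sum_i\Phi_i^{-r}=K_0^p\,\Psi^{-1/r}.$$

Hence $\mathrm{OV}(\ell)\ge(K/K_0)^{r+1}\Psi/\Pi_{\mathcal S}$. □

Letting $K_0$ grow shows in particular that (1) is valid for every degree $r$ considered here.

**Theorem 6.3 (Separation with overlapping cuts).** *For fixed terminal sets and $0<\varepsilon<1$, a level function with $\mathrm{OV}(\ell)\ge(1-\varepsilon)\mathrm{NL}^*$ can be computed in time polynomial in the input size and $1/\varepsilon$. In particular, if some condition (1) is violated by a factor greater than $1/(1-\varepsilon)$, then a violated valid inequality (5) is found.*

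*Proof.* Put $\delta=\varepsilon/(3r+2)$ and $K_0=\lceil n/\delta\rceil$. For every integer $d$,

$$d_+^p=\sum_{j\ge0}g_j(d-j)_+,$$

where $g_0=1$ and $g_j=(j+1)^p-2j^p+(j-1)^p>0$ for $j\ge1$. Replace each $g_j$ with $j<K_0$ by a rational number in $[g_j,(1+\delta)g_j]$. This replaces $E$ by a function $\tilde E$ with $E\le\tilde E\le(1+\delta)E$.

For each $K\le K_0$, Lemmas 3.3 and 3.4 minimize $\tilde E^r\Pi_\ell$ over all $K$-level functions within a factor $(1+\delta)^{r+1}$. Among these solutions, return the one that maximizes $K^{r+1}/(\tilde E^r\Pi_\ell)$. By Lemma 6.2,

$$\mathrm{OV}(\ell)\ge\frac{(1-\delta)^{r+1}}{(1+\delta)^{2r+1}}\,\mathrm{NL}^*\ge(1-\delta)^{3r+2}\,\mathrm{NL}^*\ge(1-\varepsilon)\,\mathrm{NL}^*. \qquad\square$$

This does not contradict Theorem 5.8. The value $\mathrm{OV}(\ell)$ may be much larger than $\mathrm{NL}^*$, and it need not come from any cut sequence.

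## 7 Outlook

For fixed terminal sets, averaging the cut conductances loses a logarithmic factor in the worst case. Unless NP has quasi-polynomial algorithms, no polynomial algorithm for choosing disjoint cuts improves the exponent of this logarithm. Overlapping cuts recover the lost strength, up to a factor $1-\varepsilon$, with the same type of auxiliary graph.

Some questions remain. Our bounds leave a factor $(\log n)^{o(1)}$ between the algorithm and the hardness result. The networks in Lemma 5.7 are not planar, so the complexity of the best Nash-Williams bound on planar graphs is not settled here. Finally, we have not tested the inequalities (5) computationally. It would be useful to know how many levels are needed on real gas networks.
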